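\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Computing the frontier of the closed eBH procedure\\ in subquadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The frontier of the closed eBH procedure gives, for each $r$,
  the smallest level at which $r$ of the $K$ hypotheses can be rejected.
  The best exact algorithm so far, due to Vovk (2026), takes time $O(K^2)$.
  This note gives a deterministic algorithm that computes the whole frontier exactly,
  for arbitrary e-values, in time $O(K^{5/3}\log^{8/3}K)$ and memory $O(K)$.
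  An optimal rejection set for any monotone utility function is obtained at the same cost.
  For a level fixed in advance the time drops to $O(K^{3/2}\log^{7/2}K)$.
  We also show that the frontier can encode min-plus convolutions,
  which is an obstacle to computing it exactly in nearly linear time.
\end{abstract}

\section{Introduction}

The closed eBH procedure \cite[(7)]{Xu}, which strengthens the eBH procedure \cite{WR},
controls the false discovery rate for $K$ arbitrarily dependent e-values.
A researcher who wishes to choose its level after seeing the data needs to know the \emph{frontier},
i.e., the best level available for each number of rejections.
Vovk \cite[Theorem~8]{V1} computes the frontier in time $O(K^2)$
by visiting every entry of the discovery e-matrix of \cite{VW}.
This note shows that, whatever the e-values,
only about $K^{5/3}$ of these entries need attention.

Section~\ref{sec:procedures} recalls the procedures and a formula for the frontier.
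Section~\ref{sec:algorithm} describes our algorithm, a branch-and-bound search in each row of the matrix,
states the main theorem, and compares it with earlier results.
The running time rests on the fact, proved in Sect.~\ref{sec:count},
that the matrix as a whole has few nearly optimal entries.
In Sect.~\ref{sec:convolution} we reduce min-plus convolution to computing the frontier,
and Sect.~\ref{sec:conclusion} says what remains open.
The faster algorithm for a single level is in Appendix~\ref{app:fixed}.

Throughout, $K\ge2$, $[K]:=\{1,\dots,K\}$, and $z_+:=\max(z,0)$.
Monotonicity is not required to be strict, and intervals of indices consist of integers.
We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$.
Arithmetic operations and comparisons have unit cost.

\section{The closed and relative eBH procedures}
\label{sec:procedures}

Let $0\le e_1\le\dots\le e_K$ be the realized e-values
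(sorting does not affect our bounds),
let $s_k:=e_1+\dots+e_k$ with $s_0:=0$,
and let $e_I$ be the arithmetic mean of $e_k$, $k\in I$.
At a level $\alpha\in(0,1]$, the \emph{closed eBH procedure} rejects a largest $R\subseteq[K]$ satisfying
\begin{equation}\label{eq:closed}
  \alpha e_I\ge\frac{|R\cap I|}{\max(|R|,1)}
  \quad\text{for all nonempty $I\subseteq[K]$}.
\end{equation}
The \emph{relative eBH procedure} attaches to each $R$ the smallest $\alpha\in[0,1]$ satisfying \eqref{eq:closed},
denoted by $\alpha_R$ (and equal to $\infty$ if there is none).
However $R$ is selected, its false discovery proportion divided by $\alpha_R$ has expectation at most $1$
\cite[Theorem~9.32]{RW}, \cite[Sect.~8.3]{Xu}.
The frontier is the sequence $\alpha^*_r:=\min_{|R|=r}\alpha_R$, $r=0,\dots,K$.
Its main use in \cite{V1} is to solve
\begin{equation}\label{eq:objective}
  F(|R|,\alpha_R)\to\max,
\end{equation}
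where the utility $F(r,\alpha)$ increases in $r$, decreases in $\alpha$, and takes constant time to evaluate.

Put $R_r:=\{K-r+1,\dots,K\}$.
We index this set by $x:=K-r$, the number of hypotheses it retains.
For $0\le x<t\le K$, the entry of the discovery e-matrix in \emph{row} $x$ and \emph{column} $t$ is
\begin{equation}\label{eq:mu}
  \mu(x,t)
  :=\min_{\{x+1,\dots,t\}\subseteq I\subseteq[t]}e_I
  =\min_{0\le i\le x}\frac{s_i+s_t-s_x}{t-x+i}.
\end{equation}
The first expression shows that $\mu(x,t)$ decreases in $x$.
Set
\[
  u^*_x:=\min_{x<t\le K}\frac{\mu(x,t)}{t-x}.
\]
This is $1/M_r$ in the notation of \cite{V1}, from which we borrow the following fact.

\begin{lemma}[{\cite[Lemma~7]{V1}}]\label{lem:frontier}
  Let $r\in[K]$ and $x=K-r$.
  Then $\alpha^*_r=\alpha_{R_r}$,
  and this level is $1/(ru^*_x)$ if $ru^*_x\ge1$ and $\infty$ otherwise.
\end{lemma}

To measure how far a column is from being optimal,
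define, for $t\ge x$ and $u\ge0$, the \emph{slack}
\begin{equation}\label{eq:slack}
  \Phi_x(t,u)
  :=\min_{0\le i\le x}\bigl(s_i+s_t-s_x-uv(v+i)\bigr)
  =s_t-t\lambda-\sum_{k\le x}(e_k-\lambda)_+,
\end{equation}
where $v:=t-x$ and $\lambda:=uv$.
The equality holds because the expression being minimized is $\sum_{k\in I}(e_k-\lambda)$
for $I=[i]\cup\{x+1,\dots,t\}$, and the best such set is
\[
  I=\{k\le x\mid e_k\le\lambda\}\cup\{x+1,\dots,t\}
\]
(cf.\ the water-filling interpretation in \cite[Sect.~6]{V2}).
We call this set the \emph{witness} and denote its size by $p$, so that $v\le p\le K$.
The slack decreases in $u$.
For $t>x$ it equals $p(e_I-\lambda)$ and has the sign of $\mu(x,t)-\lambda$.

\section{Computing the frontier}
\label{sec:algorithm}

A \emph{dyadic interval} of length $L\in\{1,2,4,\dots\}$ is an interval $[a,a+L]$ with $a$ divisible by $L$.
If $L>1$, it is the union of two dyadic halves sharing an endpoint.
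The \emph{key} of a dyadic interval $J=[a,b]\subseteq[x+1,K]$ in row $x$ is
\begin{equation}\label{eq:key}
  \kappa_x(J)
  :=\min_{t\in\{a,b\}}\;\min_{0\le i\le x}
  \frac{s_i+s_a+(t-a)e_{a+1}-s_x}{(t-x)(t-x+i)}.
\end{equation}

\begin{lemma}\label{lem:key}
  We have $\kappa_x(J)\le\min_{t\in J}\mu(x,t)/(t-x)$, with equality if $J$ has length $1$.
  Given $s_0,\dots,s_K$, both \eqref{eq:mu} and \eqref{eq:key} can be computed in time $O(\log K)$.
\end{lemma}

\begin{proof}
  Fix $i$.
  The numerator in \eqref{eq:key} minus $\kappa_x(J)$ times the denominator
  is concave in $t$ and nonnegative at $a$ and $b$, and so it is nonnegative on $J$.
  The first statement follows since $s_t\ge s_a+(t-a)e_{a+1}$ on $J$,
  with equality for $t\in\{a,a+1\}$.

  For the second statement we have to minimize a sequence of the form $q_i=(s_i+\sigma)/(i+v)$.
  The term $q_{i+1}$ is a weighted mean of $q_i$ and $e_{i+1}$.
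  If $e_{i+1}<q_i$, then $q_{i+1}<q_i$.
  If $e_{i+1}\ge q_i$, then $q_i\le q_{i+1}\le e_{i+1}$, and so this case persists for all larger $i$.
  Hence binary search finds the minimum.
\end{proof}

\begin{algorithm}[bt]
  \caption{The frontier by branch and bound}
  \label{alg:frontier}
  \begin{algorithmic}[1]
    \Require Sorted e-values $e_1,\dots,e_K$.
    \Ensure The levels $\alpha^*_0,\dots,\alpha^*_K$.
    \State compute $s_0,\dots,s_K$ and set $\alpha^*_0:=0$
    \For{$r=1,\dots,K$}
      \State $x:=K-r$
      \If{$r=1$ or $e_{x+1}=0$}
        \State $u:=\mu(x,x+1)$
      \Else
        \State $\mathcal Q:=$ the set of maximal dyadic intervals contained in $[x+1,K]$
        \While{the interval $J\in\mathcal Q$ with the smallest key has length $>1$}
          \State \emph{split} $J$, i.e., replace it in $\mathcal Q$ by its two halves
        \EndWhile
        \State $u:=\kappa_x(J)$
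      \EndIf
      \State $\alpha^*_r:=1/(ru)$ if $ru\ge1$, and $\alpha^*_r:=\infty$ otherwise
    \EndFor
  \end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:frontier} keeps $\mathcal Q$ in a heap and breaks ties arbitrarily.
Always refining the smallest lower bound is a classical strategy,
used, e.g., in the Piyavskii--Shubert algorithm,
and it is standard to bound its cost by the number of nearly optimal points (see \cite{BCDG}).
Our task is to bound that number.
For a power of two $L$, write
\[
  \omega_t:=e_{t+L}-e_{t-L}.
\]
A pair $(x,t)$ is \emph{$L$-tight} if $e_{x+1}>0$, $L$ divides $t$, $x+L<t\le K-L$, and
\begin{equation}\label{eq:tight}
  \Phi_x(t,u^*_x)\le L\omega_t,
  \qquad
  e_{t-L}\le K^2u^*_x.
\end{equation}
The next proposition is proved in Sect.~\ref{sec:count}.

\begin{proposition}\label{prop:count}
  The number of $L$-tight pairs is $O\bigl(L^{-2/3}(K\log K)^{5/3}+K\log^2K\bigr)$,
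  uniformly in $L$ and in the e-values.
\end{proposition}

\begin{theorem}\label{thm:main}
  For all e-values $0\le e_1\le\dots\le e_K$,
  Algorithm~\ref{alg:frontier} outputs the exact frontier
  using time $O(K^{5/3}\log^{8/3}K)$ and memory $O(K)$.
  A solution of \eqref{eq:objective} and its level can be found within the same bounds.
\end{theorem}

\begin{proof}
  If $r=1$ or $e_{x+1}=0$, then clearly $u^*_x=\mu(x,x+1)$.
  Otherwise the intervals in $\mathcal Q$ always cover $[x+1,K]$,
  and so, by Lemma~\ref{lem:key}, the smallest key never exceeds $u^*_x$.
  It equals $u^*_x$ when it belongs to an interval of length $1$.
  By Lemma~\ref{lem:frontier} the output is correct,
  and $R_r$ solves \eqref{eq:objective} for any $r$ maximizing $F(r,\alpha^*_r)$.
  The heap never holds more than $K$ intervals.

  Suppose an interval $[a,b]$ of length $L$ is split in row $x$.
  Its key is at most $u^*_x$, and so, for some $t\in\{a,b\}$ and $i\le x$,
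  \[
    s_i+s_a+(t-a)e_{a+1}-s_x\le u^*_x(t-x)(t-x+i).
  \]
  Assume $x+L<t\le K-L$, which excludes $O(1)$ multiples of $L$ in each row.
  The left-hand side is at least $e_a\ge e_{t-L}$, and the right-hand side is at most $K^2u^*_x$.
  The left-hand side is also at least $s_i+s_t-s_x-L\omega_t$.
  Therefore $(x,t)$ is $L$-tight.
  Each $t$ is an endpoint of at most two dyadic intervals of length $L$.
  Summing Proposition~\ref{prop:count} over $L$ shows that there are $O((K\log K)^{5/3})$ splits in total.
  There are also $O(\log K)$ initial intervals per row,
  and each interval costs time $O(\log K)$.
\end{proof}

When only one level is of interest, a variant of the search is faster still
(see Appendix~\ref{app:fixed} for the proof).

\begin{theorem}\label{thm:fixed}
  For a given $\alpha\in(0,1]$, a largest set satisfying \eqref{eq:closed}
  can be found deterministically in time $O(K^{3/2}\log^{7/2}K)$ and memory $O(K)$.
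\end{theorem}

For one level, the worst-case bound in \cite[Sect.~10]{Xu}, which also uses binary search, is $O(K^2\log K)$.
The bound $O(K^2)$ of \cite[Theorem~8]{V1} was, to our knowledge,
the best one both for one level and for the frontier.
The expanded version \cite{V2} of that note retains this bound for exact computation (its Theorem~10)
and adds an algorithm that may inflate the levels by a factor of $1+\epsilon$
and takes time $O(K\log K)$ for a fixed $\epsilon>0$.
The $O(K\log K)$ method of \cite{XFR} computes a different procedure.

\begin{remark}
  We have not optimized constants or logarithms, and the gain we prove is asymptotic.
  One can abandon a row after $K/\log K$ splits and scan it as in \cite{V1}.
  This preserves Theorem~\ref{thm:main} and also keeps the cost of every row $O(K)$.
\end{remark}

\section{Counting tight pairs}
\label{sec:count}

In this section $L$ is fixed and ``tight'' means ``$L$-tight''.
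At a tight pair the slack is nearly stationary both in $x$ and in $t$.
Together, these two conditions put the point $(t,e_t)$ near a hyperbola determined by the row.
We will see that the relevant arcs of the hyperbolas of two distant rows
cannot pass near the same three well-separated points.
We then count as in the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST};
forbidden configurations are used in a similar way to bound sublevel sets in \cite{CCW}.

\begin{lemma}\label{lem:perturb}
  Let $x<K$, and let $v$, $\lambda$, and $p$ be associated with $\Phi_x(t,u)$.
  \begin{enumerate}
  \item[(a)]
    If $0\le y\le t$, $u'\ge0$, $h:=y-x$, and $\lambda':=u'(t-y)$, then
    \[
      \Phi_y(t,u')\le\Phi_x(t,u)-p(\lambda'-\lambda)-h(e_{x+1}-\lambda)_++|h|\,|\lambda'-\lambda|.
    \]
  \item[(b)]
    If $x+L<t\le K-L$ and $\Phi_x(t,u)\le\Phi_x(t\pm L,u)+L\omega_t$ for both signs,
    then $|e_t-u(v+p)|\le2\omega_t$.
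  \end{enumerate}
\end{lemma}

\begin{proof}
  The e-values are sorted, and exactly $t-p$ of $e_1,\dots,e_x$ exceed $\lambda$. Hence
  \begin{align*}
    \sum_{k\le y}(e_k-\lambda')_+
    &\ge\sum_{k\le x}(e_k-\lambda')_++h(e_{x+1}-\lambda')_+\\
    &\ge\sum_{k\le x}(e_k-\lambda)_+-(t-p)(\lambda'-\lambda)+h(e_{x+1}-\lambda)_+-|h|\,|\lambda'-\lambda|,
  \end{align*}
  and (a) follows from \eqref{eq:slack}.
  For (b), take $h=\pm L$ and use $i=p-v$ in the definition of $\Phi_x(t+h,u)$:
  \[
    -L\omega_t\le s_{t+h}-s_t-uh(v+p)-uh^2\le L\omega_t+h\bigl(e_t-u(v+p)\bigr).
    \qedhere
  \]
\end{proof}

For a power of two $V\ge L$ and an integer $j\ge0$, a \emph{box} of size $V$ is a nonempty set $X\times T$ with
\[
  X=\{x<K\mid jV\le x<(j+1)V,\ e_{x+1}>0\},
  \quad
  T=[(j+2)V,(j+5)V]\cap[K].
\]
Both $X$ and $T$ are intervals, and $V<t-x\le5V$ on the box.
Every tight pair with $2V\le t-x<4V$ lies in a box of size $V$,
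and so the boxes cover all tight pairs except at most one per row.
The sizes of all boxes add up to $O(K\log K)$.
It therefore suffices to show that the number of tight pairs in a box of size $V$ is
\begin{equation}\label{eq:goal}
  O\bigl(V(K\log K/L)^{2/3}+V\log K\bigr).
\end{equation}

Fix a box, let $x_0:=\min X$, and put
\[
  u_x:=\min_{t\in T}\frac{\mu(x,t)}{t-x}>0,
  \qquad
  d_x:=u_x-u_{x-1},
  \qquad
  \Phi(x,t):=\Phi_x(t,u_x)
\]
for $x\in X$ (with $x>x_0$ in the case of $d_x$).
Then $\Phi\ge0$ on the box.
Since $u_x\ge u^*_x$, we have $\Phi(x,t)\le L\omega_t$ at tight pairs.
Rescaling the e-values does not affect tightness, and so we assume $u_{x_0}=1$.
From now on $v$, $\lambda$, and $p$ are those associated with $\Phi(x,t)$.

\begin{lemma}\label{lem:rows}
  Whenever the terms are defined,
  \begin{equation}\label{eq:regular}
    1\le u_x\le3,
    \qquad
    1/K\le d_x\le3/V,
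    \qquad
    d_{x+1}\le(1+32/V)d_x.
  \end{equation}
  If $x,x+h\in X$, $h\ne0$, $t\in T$, and $\bar d:=(u_{x+h}-u_x)/h$, then
  \begin{equation}\label{eq:support}
    0\le\Phi(x,t)+h\bigl(p(u_x-\bar dv)-(e_{x+1}-\lambda)_+\bigr)+h^2(p\bar d+15).
  \end{equation}
\end{lemma}

\begin{proof}
  Let $x>x_0$, let $t$ attain the minimum defining $u_x$, and let $I$ be the witness.
  Then $\Sigma:=\sum_{k\in I}e_k=u_xvp$.
  Use the set $I\cup\{x\}$ to bound $\mu(x-1,t)$.
  If $x\in I$, we get $u_{x-1}\le\Sigma/(p(v+1))$.
  If $x\notin I$, we get $u_{x-1}\le(\Sigma+e_x)/((p+1)(v+1))$.
  Since $v\le p$ and $e_x\le\Sigma/v$, in both cases $u_{x-1}\le\Sigma/(v(p+1))$, which gives
  \begin{equation}\label{eq:growth}
    d_x\ge u_{x-1}/p.
  \end{equation}
  Using instead a column optimal for $x-1$ and the monotonicity of $\mu$, we get $d_x\le u_{x-1}/V$.
  As $|X|\le V$, the first two claims in \eqref{eq:regular} follow.

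  In Lemma~\ref{lem:perturb}(a) with $u=u_x$ and $u'=u_{x+h}$ we have
  \[
    \lambda'-\lambda=h(\bar dv-u_{x+h})=h(\bar dv-u_x)-h^2\bar d.
  \]
  Here $0\le\bar dv\le15$, and so $|\lambda'-\lambda|\le15|h|$.
  This proves \eqref{eq:support}.

  Finally, take $t$ optimal for $x$, so that $\Phi(x,t)=0$, and add \eqref{eq:support} for $h=1$ and $h=-1$:
  \[
    pv(d_{x+1}-d_x)\le p(d_x+d_{x+1})+30.
  \]
  By \eqref{eq:growth}, $30\le30pd_x$.
  Hence $(v-1)d_{x+1}\le(v+31)d_x$, and it remains to use $v-1\ge V$.
\end{proof}

By Lemma~\ref{lem:rows}, the sequence $\tilde d_x:=(1+32/V)^{x_0-x}d_x$ is decreasing,
and $\tilde d_x\le d_x\lesssim\tilde d_x$.
For an integer power $D$ of $2$, the rows with $D\le\tilde d_x<2D$ thus form an interval,
which we call a \emph{strip} if it is nonempty.
In a strip,
\begin{equation}\label{eq:D}
  D\le d_x\lesssim D,
  \qquad
  1/K\lesssim D\lesssim1/V.
\end{equation}
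In particular, there are $O(\log K)$ strips.
We associate with a strip the number $W:=KVD$, which satisfies $V\lesssim W\lesssim K$.

\begin{lemma}\label{lem:weights}
  One can delete $O(V\log K)$ tight pairs from the box so that every remaining pair lies in a strip
  and, in each strip, there are numbers $\eta_x\ge LW/V$ with the following properties.
  Every remaining pair satisfies
  \begin{align}
    |e_t-u_x(v+p)|&\le2\omega_t,\label{eq:column}\\
    |p(u_x-d_xv)-(e_{x+1}-\lambda)_+|&\lesssim\omega_t+\eta_x.\label{eq:row}
  \end{align}
  Moreover, summing over the rows and the columns that contain remaining pairs of the strip,
  \begin{equation}\label{eq:sums}
    \sum_x\eta_x\lesssim LW,
    \qquad
    \sum_t\omega_t\lesssim W.
  \end{equation}
\end{lemma}

\begin{proof}
  Delete row $x_0$ and the rows $x$ for which $x-L$ or $x+L$ is outside the strip of $x$.
  These are $O(L\log K)$ rows with $O(V/L)$ tight pairs each.
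  Delete the columns $t$ for which $t-L\notin T$, $t+L\notin T$, or $e_{t+L}>3K^2$.
  Only $O(1)$ of them contain tight pairs, since \eqref{eq:tight} implies $e_{t-L}\le3K^2$.
  Now \eqref{eq:column} follows from Lemma~\ref{lem:perturb}(b).

  Fix a strip.
  In it, $d_x\lesssim D$ and $d_{x+1}-d_x\lesssim D/V$, and so the total variation of $d$ is $O(D)$.
  Let $\rho_x$ be the variation of $d$ on $[x-L,x+L]$, and set
  \[
    \eta_x:=KV\rho_x+KLD.
  \]
  Then $LW/V\le\eta_x\lesssim W$.
  Since $\sum_x\rho_x\lesssim LD$, the first bound in \eqref{eq:sums} holds.
  Apply \eqref{eq:support} with $h=\pm L$ and divide by $L$.
  This gives \eqref{eq:row}, because $\Phi(x,t)\le L\omega_t$,
  $pv|\bar d-d_x|\le5KV\rho_x$, and $p\bar d+15\lesssim KD$.

  It remains to bound $\sum_t\omega_t$.
  By \eqref{eq:column} and \eqref{eq:row},
  \[
    e_t=\lambda+(e_{x+1}-\lambda)_++pd_xv+O(\omega_t+\eta_x)\le e_{x+1}+O(W+\omega_t).
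  \]
  For $t\in T$ put $f_t:=e_t-e_{\min T}+W\ge W$.
  As $e_{x+1}\le e_{\min T}$, there is an absolute constant $C\ge1$
  such that $f_t\le C(W+\omega_t)$ for all columns still in use in this strip.
  If such a column has $\omega_t>f_t/(2C)$, then $f_{t+L}\ge(1+1/(2C))f_{t-L}$.
  Since $f$ is increasing and $1\lesssim f_{t-L}\lesssim K^2$,
  this happens for $O(\log K)$ columns, which we delete from the strip.
  The other columns have $f_t\le2CW$ and $\omega_t\le W$, and so $f_{t+L}\lesssim W$.
  They are multiples of $L$, and so
  $\sum_t\omega_t=\sum_t(f_{t+L}-f_{t-L})\le2\max_tf_{t+L}\lesssim W$.
\end{proof}

Fix a strip and put
\[
  z_x:=\min(u_x/d_x,\;e_{x+1}/u_x)\lesssim1/D.
\]
A remaining pair $(x,t)$ is \emph{short} if $t-x<z_x$ and \emph{long} otherwise.
The next lemma is the key step.

\begin{lemma}\label{lem:six}
  Let $x<y$ be rows of the strip and $t_1<t_2<t_3$.
  If the six pairs in $\{x,y\}\times\{t_1,t_2,t_3\}$ are all short or all long, then
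  \begin{equation}\label{eq:six}
    (y-x)(t_2-t_1)(t_3-t_2)\lesssim\frac{\eta_x+\eta_y+\omega_{t_1}+\omega_{t_2}+\omega_{t_3}}{D^2}.
  \end{equation}
\end{lemma}

\begin{proof}
  Let $\epsilon$ be the numerator in \eqref{eq:six} and $\Pi:=(t_2-t_1)(t_3-t_2)$.

  At a long pair, either $u_x-d_xv\le0$ or $(e_{x+1}-\lambda)_+=0$.
  In both cases \eqref{eq:row} gives $p|u_x-d_xv|\lesssim\epsilon$, and so $|u_x-d_xv|\lesssim\epsilon/V$.
  Comparing $t_1$ and $t_3$, we get $t_3-t_1\lesssim\epsilon/(VD)$.
  Therefore $(y-x)\Pi\lesssim V\epsilon/D\lesssim\epsilon/D^2$.

  Now suppose the pairs are short.
  Consider one of them, say $(x,t)$, and abbreviate $u:=u_x$, $z:=z_x$, $e:=e_{x+1}$.
  Then $\lambda<e$, and we claim that
  \begin{equation}\label{eq:hyperbola}
    |pu(1-v/z)-(e-\lambda)|\lesssim\epsilon.
  \end{equation}
  If $z=u/d_x$, this is \eqref{eq:row}.
  Otherwise $z=e/u<u/d_x$, and \eqref{eq:row} still gives $pu(1-v/z)\le e-\lambda+O(\epsilon)$.
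  In the other direction, $L\omega_t\ge\Phi(x,t)\ge v(e-pu)$ implies $pu\ge e-\omega_t$,
  whence $pu(1-v/z)=pu(1-\lambda/e)\ge e-\lambda-\omega_t$.

  Substitute $pu=e_t-uv+O(\epsilon)$, which is \eqref{eq:column}, into \eqref{eq:hyperbola} and multiply by $z$.
  With $c_x:=x+z_x$, we find that
  \[
    G_x(t):=(c_x-t)e_t+u_x(t-x)^2-z_xe_{x+1}
  \]
  is $O(\epsilon/D)$.
  Let $g\lesssim\epsilon/D$ be the largest of the six values $|G_x(t_k)|$, $|G_y(t_k)|$.
  We have
  \begin{equation}\label{eq:difference}
    G_x(t)-G_y(t)=(c_x-c_y)e_t+Q(t)+\text{const},
  \end{equation}
  where $Q(t):=u_x(t-x)^2-u_y(t-y)^2$ has leading coefficient $-\delta$,
  with $\delta:=u_y-u_x\ge(y-x)D$.
  It suffices to prove $\delta\Pi\lesssim\epsilon/D$.

  \emph{Case $c_x\le c_y$.}
  Write $t_2=\theta t_1+(1-\theta)t_3$ and $\Lambda f:=\theta f(t_1)+(1-\theta)f(t_3)-f(t_2)$.
  The linear functional $\Lambda$ is nonnegative on convex functions, and $\Lambda Q=-\delta\Pi$.
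  The definition of $G_y$ can be rewritten as
  \[
    e_t=u_y(z_y+t-y)+\frac{z_y(e_{y+1}-u_yz_y)}{c_y-t}+\frac{G_y(t)}{c_y-t}.
  \]
  Since $e_{y+1}\ge u_yz_y$, the first two terms are convex in $t<c_y$.
  Hence $\Lambda(t\mapsto e_t)\ge-2g/(c_y-t_3)$.
  We also have $0\le c_y-c_x\le c_y-t_3$, because $(x,t_3)$ is short.
  Applying $\Lambda$ to \eqref{eq:difference} now gives $\delta\Pi\le2g+4g$.

  \emph{Case $c_x>c_y$.}
  Since $e_{t_3}\ge e_{t_1}$, \eqref{eq:difference} gives
  \[
    4g\ge Q(t_3)-Q(t_1)=Q'(t_3)(t_3-t_1)+\delta(t_3-t_1)^2.
  \]
  Using the witness of $(x,t_3)$, whose size exceeds $V$, we get
  \[
    u_y(t_3-y)\le\mu(y,t_3)\le\mu(x,t_3)\le u_x(t_3-x)+L\omega_{t_3}/V,
  \]
  i.e., $Q'(t_3)\ge-2L\omega_{t_3}/V$.
  As $t_3-t_1\le3V$ and $L\le V\lesssim1/D$,
  we conclude that $\delta\Pi\le4g+6L\omega_{t_3}\lesssim\epsilon/D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
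  Fix a strip and one of the two kinds, short or long,
  and let $N_x$ be the number of remaining pairs of this kind in row $x$.
  For $k\ge0$, let $X_k$ consist of the rows with $N_x>0$ and $2^k\le\eta_xV/(LW)<2^{k+1}$,
  and put $\bar\omega_t:=\omega_t+2^kLW/V$.
  There are $O(V/L)$ columns in use, and so \eqref{eq:sums} gives
  \[
    |X_k|\lesssim2^{-k}V,
    \qquad
    \sum_t\bar\omega_t\lesssim2^kW.
  \]
  By Lemma~\ref{lem:six}, the number of rows of $X_k$ having pairs of our kind
  in three given columns $t_1<t_2<t_3$ is at most
  \[
    1+O\left(\frac{\bar\omega_{t_1}+\bar\omega_{t_2}+\bar\omega_{t_3}}{D^2(t_2-t_1)(t_3-t_2)}\right).
  \]
  The term $1$ can be absorbed, as the fraction is $\gtrsim LW/(D^2V^3)=LK/(DV^2)\gtrsim1$.
  Once one of $t_1,t_2,t_3$ is fixed, the triple is determined by its two gaps,
  which are positive multiples of $L$.
  Summing over all triples, we get
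  \[
    \sum_{x\in X_k}\binom{N_x}{3}
    \lesssim\frac{2^kW}{D^2}\left(\frac{\log K}{L}\right)^2
    =\frac{2^kKV}{D}\left(\frac{\log K}{L}\right)^2.
  \]
  By H\"older's inequality,
  \[
    \sum_{x\in X_k}(N_x-2)_+
    \lesssim2^{-k/3}\,V\left(\frac KD\right)^{1/3}\left(\frac{\log K}{L}\right)^{2/3}.
  \]
  Sum this over $k$, over the two kinds, and over the strips.
  The values of $D$ are distinct powers of two with $D\gtrsim1/K$,
  and so $\sum_D(K/D)^{1/3}\lesssim K^{2/3}$.
  Adding four pairs per row and the deleted pairs, we obtain \eqref{eq:goal}.
\end{proof}

\section{Encoding min-plus convolutions}
\label{sec:convolution}

One might hope that the optimal column moves monotonically with the row,
which would give a nearly linear algorithm.
In fact the frontier is rich enough to contain arbitrary \emph{min-plus convolutions}
$(A*B)_c:=\min_{a+b=c}(A_a+B_b)$ of sequences $A_0,\dots,A_{m-1}$ and $B_0,\dots,B_{m-1}$.

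\begin{proposition}\label{prop:convolution}
  Let $N,m,U$ be positive integers with $N\ge m^2U$.
  Given $N$ pairs of sequences in $\{0,\dots,U\}^m$,
  one can construct in time $O(Nm)$ a list of $K=O(Nm)$ sorted e-values
  from whose frontier all $N$ min-plus convolutions can be recovered in time $O(K\log K)$.
\end{proposition}

\begin{proof}
  Let $S$ be a large integer constant.
  Limits below are taken as $S\to\infty$ and are uniform in the input;
  implied constants do not depend on $S$.
  Put $n:=S^2Nm$, $\nu_l:=n+Sml$ for $l\in[N]$, and $K:=5n+3\nu_N$.
  We prescribe $s$ at certain \emph{nodes}, interpolate linearly, and set $e_k:=s_k-s_{k-1}$.
  Besides the node $0$, with $s_0=0$, there are three groups of nodes.
  The $l$th pair $(A,B)$ contributes the following ones,
  where $\nu:=\nu_l$, $0\le a,b<m$, and $0\le c\le2m-2$:
  \begin{align*}
    s_i&:=\tfrac1{54}i^3+\nu\bigl(A_a/U-\tfrac43a^2\bigr),& i&=6\nu+4a,\\
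    s_{5n+\xi}&:=n^3+\tfrac34\xi^3,& \xi&=2\nu-2c,\\
    s_{5n+\tau}&:=n^3+\tfrac{16}{27}\tau^3+\nu\bigl(B_b/U+\tfrac23b^2\bigr),& \tau&=3\nu-b.
  \end{align*}
  We refer to the terms $\nu(\cdots)$ as corrections; they are $O(nm^2)$.

  First we check that the e-values are positive and sorted.
  The nodes of the three groups, divided by $n$, tend to $6,7,8$, and their values, divided by $n^3$, tend to $4,7,17$.
  The slopes before, inside, and between the groups, divided by $n^2$,
  tend to $\frac23,2,3,9,10,16$ from left to right.
  It thus suffices to check that second divided differences at consecutive nodes of one group are positive.
  This is clear for the second group.
  In the first and third groups the cubics contribute $(\frac13+o(1))n$ and $(\frac{16}3+o(1))n$.
  If the three nodes have the same $l$, the corrections contribute at least $-\frac7{48}\nu$ and $-\frac13\nu$, respectively.
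  Otherwise they contribute $O(n/S)$, since their slopes are $O(nm)$ and the nodes span a distance $\gtrsim Sm$.

  Now let $x=5n+\xi$ be the node given by $l$ and $c$.
  The function $s_i+s_t-s_x-u^*_x(t-x)(t-x+i)$ is concave in each of $i$ and $t$ between consecutive nodes.
  Hence the minimum $u^*_x$ of the ratio
  \begin{equation}\label{eq:ratio}
    \frac{s_i+s_t-s_x}{(t-x)(t-x+i)}
  \end{equation}
  is attained with $i$ a node and $t$ a node or $x+1$.
  The ratio is at least $e_1/(t-x)$, and so, divided by $n$, it tends to $\infty$ unless $t$ is in the third group.
  For $t$ in the third group, the limit is $10$, $2$, or $17/8$
  according as $i$ is $0$, in the first group, or in the second group.
  Thus $i$ is in the first group and $t=5n+\tau$ is in the third.

  For such $i$ and $t$, \eqref{eq:ratio} minus $\xi$ is a fraction with denominator $(7+o(1))n^2$
  whose numerator is the sum of the two corrections and
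  \[
    P(i,\tau,\xi):=\tfrac1{54}i^3+\tfrac{16}{27}\tau^3-\tfrac34\xi^3-\xi(\tau-\xi)(\tau-\xi+i).
  \]
  The cubic $P$ and its gradient vanish on the ray through $(6,3,2)$.
  Its Hessian in $(i,\tau)$, divided by $n$, tends to the positive definite matrix
  $\left(\begin{smallmatrix}2/3&-2\\-2&20/3\end{smallmatrix}\right)$.
  If $i$ or $t$ comes from a pair other than the $l$th,
  then $(i,\tau)$ is at distance $\gtrsim Sm$ from $(3\xi,3\xi/2)$, and the numerator is $\gtrsim nS^2m^2$.
  If both come from the $l$th pair, expansion at $\nu(6,3,2)$ gives
  \[
    P=\nu\bigl(4(a+b-c)^2+\tfrac43a^2-\tfrac23b^2+2c^2\bigr)+O(m^3).
  \]
  The numerator is then $O(nm^2)$, so the minimum is attained in this case,
  and the denominator is $7\nu^2(1+O(m/n))$.
  Consequently,
  \begin{align*}
    7\nu(u^*_x-\xi)-2c^2
    &=\min_{a,b}\bigl(4(a+b-c)^2+(A_a+B_b)/U\bigr)+O(m^3/n)\\
    &=(A*B)_c/U+O\bigl(1/(S^2U)\bigr).
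  \end{align*}
  Since $u^*_x\ge1$, Lemma~\ref{lem:frontier} gives $u^*_x=1/(r\alpha^*_r)$ for $r=K-x$.
  For $S$ large enough, rounding (by binary search) recovers $(A*B)_c$.
\end{proof}

To see what this implies, take two sequences of length $q$ with entries in $\{0,\dots,q\}$,
a regime studied in \cite{FJX}.
Cover each by $\lceil q/m\rceil$ blocks of length $m:=\lfloor q^{1/4}\rfloor$,
and apply Proposition~\ref{prop:convolution} to the $N=\lceil q/m\rceil^2\ge m^2q$ pairs of blocks.
Then $K=O(q^{7/4})$, and so computing the frontier in time $K^{1+o(1)}$
would give the convolution in time $q^{7/4+o(1)}$.
Truly subquadratic algorithms for this problem follow from recent work on 3SUM \cite{AVW,CIMY,Sum},
but the exponents obtained there exceed $1.9$.

\section{Conclusion}
\label{sec:conclusion}

The exact frontier of the closed eBH procedure can be computed in time $K^{5/3}$,
and the rejection set at one level in time $K^{3/2}$, up to logarithmic factors and in linear memory.
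The levels are the same as those in \cite{V1}, and so all their properties of validity are retained.
We do not know whether either exponent is optimal.
Proposition~\ref{prop:convolution} is evidence against the exponent $1$ for the frontier,
but it is not an unconditional lower bound and leaves a considerable gap.

\appendix
\section{A fixed level}
\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
  Multiplying the e-values by $\alpha$, we may assume $\alpha=1$.
  Write $r:=K-x$, $j:=K-t$, and $\Psi(x,t):=\Phi_x(t,1/r)$,
  so that $\lambda=1-j/r$ and $\Psi(x,x)=0$.
  By Lemma~\ref{lem:frontier}, it suffices to decide for each $x$ whether $\Psi(x,t)\ge0$ for all $t>x$.
  This holds if $e_{x+1}\ge K/r$, and the case $r=1$ is checked directly.
  In the other rows we run the search of Algorithm~\ref{alg:frontier} with two changes.
  The fraction in \eqref{eq:key} is replaced by its numerator minus $1/r$ times its denominator,
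  and we also stop as soon as the smallest key is nonnegative.
  By concavity, the new key is a lower bound for $\Psi(x,\cdot)$ on $J$, exact for length $1$.
  It is computed by a binary search for the witness.
  The sign of the last key gives the answer.

  Suppose $[a,b]$ has length $L$ and is split, its key being attained at $(t,i)$.
  Ignoring $O(1)$ pairs $(x,t)$ for each row and each $L$, assume $t-x>2L$ and $j\ge L$.
  The key is at most $\Psi(x,t')$ for every $t'\ge x$, whence
  \begin{equation}\label{eq:fixed-tight}
    \Psi(x,t)\le\min_{t'\ge x}\Psi(x,t')+L\omega_t.
  \end{equation}
  Comparing the key with the term of index $i$ in $\Psi(x,a-1)$ gives
  $(t-a+1)e_a\le(t-a+1)2K/r$, and so $e_{t-L}\le2K/r$.
  Ignoring two more pairs per row, assume $e_{t+L}\le2K/r$.
  By Lemma~\ref{lem:perturb}(b),
  \begin{equation}\label{eq:fixed-column}
    |e_t-(v+p)/r|\le2\omega_t.
  \end{equation}

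  Fix $L$ and powers of two $H$ and $Z$,
  and consider the family of these pairs with $H\le j<2H$ and $Z\le r<2Z$.
  We may assume $L\le H\le Z$.
  The columns of the family satisfy $\sum_t\omega_t\le4K/Z$,
  and its rows lie in the interval $X$ of all rows with $Z\le r<2Z$ and $e_{x+1}\le K/Z$.
  Put $W:=KH/Z^2$ and $\ell:=LZ/H$.
  If $H\le Z/4$, set $\tilde e_k:=\min(e_k,1)$ and $T_x:=[K-2H,K]$.
  Otherwise $\ell\le2L$, and we set $\tilde e_k:=e_k$ and $T_x:=[x,K]$.
  In both cases $j\le4H$ on $T_x$.
  Since $\lambda\le1$,
  \[
    \tilde\Psi(x,t):=\Psi(x,t)+\sum_{k\le x}(e_k-\tilde e_k)=s_t-t\lambda-\sum_{k\le x}(\tilde e_k-\lambda)_+.
  \]
  Up to a function of $t$, this is the slack of the sequence $\tilde e$, with the same witness when $j>0$.
  Apply Lemma~\ref{lem:perturb}(a) to $\tilde e$, noting that $\lambda'-\lambda=-jh/(r(r-h))$.
  For $x,x+h\in X$ and $t\in T_x\cap T_{x+h}$ we get
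  \begin{equation}\label{eq:fixed-support}
    \tilde\Psi(x+h,t)\le\tilde\Psi(x,t)+hA(x,t)+O(h^2W/Z),
  \end{equation}
  where $A(x,t):=pj/r^2-(\tilde e_{x+1}-\lambda)_+=O(W)$.

  Let $\psi_x:=\min_{t\in T_x}\tilde\Psi(x,t)$ and $\psi'_x:=\psi_{x+1}-\psi_x$.
  If the minimum is attained at some $t>x$, then \eqref{eq:fixed-support} bounds $\psi_{x\pm1}$ from above.
  Otherwise we are in the case $T_x=[x,K]$, and $\psi_{x\pm1}\le0=\psi_x$.
  It follows that $|\psi'_x|\lesssim W$ and $\psi'_x-\psi'_{x-1}\lesssim W/Z$,
  so that $\psi'$ has total variation $O(W)$.
  Delete the rows with $x-\ell\notin X$ or $x+\ell\notin X$, losing $O(\ell H/L)=O(Z)$ pairs.
  Let $\rho_x$ be the variation of $\psi'$ on $[x-\ell,x+\ell-1]$ and $\eta_x:=(Z\rho_x+\ell W)/H$.
  Then $\eta_x\ge LK/(ZH)$ and $\sum_x\eta_x\lesssim LK/H$.
  For a pair of the family, \eqref{eq:fixed-tight} and \eqref{eq:fixed-support} with $h=\pm\ell$ give
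  \begin{equation}\label{eq:fixed-row}
    |A(x,t)-\psi'_x|\lesssim(\omega_t+\eta_x)H/Z.
  \end{equation}

  There are again two kinds of pairs.
  If $\lambda<e_{x+1}$, multiply \eqref{eq:fixed-row} by $r$ and eliminate $p$ using \eqref{eq:fixed-column}:
  the number $j(e_t-2)+j^2/r$ is within $O(H(\omega_t+\eta_x))$ of a number depending only on $x$.
  If $\lambda\ge e_{x+1}$, then $p=t$, and \eqref{eq:fixed-column} says that $e_t-(2t-K)/r=1+O(\omega_t)$.
  Suppose rows $x<y$ and columns $t_1<t_2$ form four pairs of the same kind.
  Taking the alternating sum of the four relations gives
  \[
    (y-x)(t_2-t_1)\lesssim Z^2(\eta_x+\eta_y+\omega_{t_1}+\omega_{t_2}).
  \]

  Let $N_x$ count the pairs of one kind in row $x$,
  and let $X_k$ consist of the undeleted rows with $2^k\le\eta_xZH/(LK)<2^{k+1}$.
  Then $|X_k|\lesssim2^{-k}Z$, and so $O(\log K)$ of these sets are nonempty.
  The numbers $\bar\omega_t:=\omega_t+2^kLK/(ZH)$ add up to $O(2^kK/Z)$.
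  Two columns share $O(Z^2(\bar\omega_{t_1}+\bar\omega_{t_2})/(t_2-t_1))$ rows of $X_k$,
  this quantity being $\gtrsim1$.
  Summing over the columns and applying the Cauchy--Schwarz inequality, we get
  \[
    \sum_{x\in X_k}\binom{N_x}{2}\lesssim\frac{2^kZK\log K}{L},
    \qquad
    \sum_{x\in X_k}(N_x-1)_+\lesssim Z\sqrt{\frac{K\log K}{L}}.
  \]
  Summing over $k$, $H$, $Z$, and $L$ shows that there are $O(K^{3/2}\log^{5/2}K)$ splits.
  Each takes time $O(\log K)$, and the memory is $O(K)$ as before.
\end{proof}

\end{document}
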